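# Single-delay Appointed-time Unknown Input Observers: A Square-root Law for the Minimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the least order of linear time-invariant appointed-time unknown input observers that use one delay. Let $\nu\ge1$ be the order of the classical reduced-order observer. The best earlier design of this type has order $2\nu$. For controllable plants, we prove that order $2\nu$ is necessary if delayed signals enter only the readout, and that order $\nu+q(\nu)$ is necessary in general, where $q(\nu)=\lceil(\sqrt{8\nu+1}-1)/2\rceil$. Under the standard existence conditions, feeding the delayed state back yields a stable observer of order at most $\nu+\sqrt{28\nu+21}$ for every preset time. Under the same conditions, order $\nu+q(\nu)$ is attained when the reduced model has observability index one. The proofs also show that $\nu+q(\nu)+1$ is the least dimension of a linear retarded equation with one delay and $\nu$ independent directions of pointwise degeneracy.

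**Keywords:** Appointed-time observer, unknown input, minimal order, lower bound, pointwise degeneracy

## 1 Introduction

The order of an observer has been a basic measure of its cost since Luenberger (1964) showed that measured states need not be estimated. The same reduction is available in the presence of unknown inputs (Hou and Müller, 1994). The standard model is

$$\dot x=Ax+Bu+Ew,\qquad y=Cx+Du+Fw, \tag{1}$$

with state $x\in\mathbb R^n$, known input $u$, unknown input $w$ and output $y$. The reduced order is

$$\nu=n-\operatorname{rank}[C\ \ F]+\operatorname{rank}F .$$

We assume $\nu\ge1$ throughout.

An appointed-time observer returns the exact state from a preset time onward. Medvedev and Toivonen (1994) obtained exact reconstruction from past measurements. Engel and Kreisselmeier (2002) needed only one delay and a pair of Luenberger observers, and Raff, Lachner and Allgöwer (2006) extended that structure to unknown inputs. Lv, Li and Duan (2022) lowered its order to $2\nu$. They called this order minimal, but did not prove a lower bound.

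Other finite-time designs give up time invariance. Examples are the observers of Raff and Allgöwer (2007) and Pin et al. (2017), and the controllers of Zhang and Fridman (2026). Observers that feed back their own delayed state are common in asymptotic estimation for delay systems (Trinh, Nam and Fernando, 2026).

Delayed feedback can also make a linear function of every solution vanish in finite time. This is the pointwise degeneracy of Popov (1972), who showed that it occurs in dimension three. It was studied further by Asner and Halanay (1973), Kappel (1977) and Korobov (2017).

We keep the setting of Lv, Li and Duan, namely constant gains and one delay, and ask for the true minimal order. We first show that, for a controllable plant, any observer of order $r$ satisfies

$$(r-\nu)(r-\nu+1)/2\ge\nu .$$

The proof compares the number of modes that the observer must hide with the degree of a minor of its observability matrix.

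We then give two designs under the existence conditions of that paper. The first meets the lower bound when the reduced model has observability index one. The second has order $\nu+O(\sqrt\nu)$ for every index. For controllable plants satisfying these conditions, exact convergence therefore costs $\Theta(\sqrt\nu)$ extra states, whereas the pairwise structure spends $\nu$.

Section 2 proves the lower bounds, and Section 3 constructs the observers. Section 4 gives applications and an example, and Section 5 concludes.

**Notations.** For $h>0$, $\delta$ is the delay operator, $(\delta f)(t)=f(t-h)$. It also serves as an indeterminate, and $\deg$ denotes the degree in $\delta$. We write $g=\operatorname{col}(y,u)$ and $\partial=d/dt$. The least integer $q\ge0$ with $q(q+1)/2\ge\nu$ is $q(\nu)$. An $X$-chain of length $k$ is a list $b,Xb,\dots,X^{k-1}b$.

## 2 Lower Bounds on the Observer Order

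### 2.1 Problem Analysis

A *single-delay observer of order $r$* is a system

$$\dot z=M(\delta)z+N(\delta)g,\qquad \hat x=P(\delta)z+R(\delta)g,\qquad z\in\mathbb R^r, \tag{2}$$

where $M(\delta)=M_0+M_1\delta$ with constant real $M_0,M_1$, and likewise for $N,P,R$.

It has *appointed time* $\tau$ if $\hat x(t)=x(t)$ for all $t\ge\tau$. This must hold for every $x(0)$, all piecewise continuous $u,w$, and all initial histories of $z$ (continuous) and $g$ (piecewise continuous). It is *stable* if $\dot z=M(\delta)z$ is exponentially stable.

The pairwise observers have the form (2) with $h=\tau$, $M_1=0$ and $N_1=0$.

### 2.2 The Lower Bounds

**Theorem 1.** *Suppose that $(A,[B\ \ E])$ is controllable and that (2) has an appointed time. Then $r\ge\nu+q(\nu)$. If $M_1=0$ and $N_1=0$, then $r\ge2\nu$.*

Two lemmas are needed. The first uses the following theorem of Levinger (1968). If $\lambda$ is a characteristic root of multiplicity $k$ of a linear autonomous retarded equation, then the solutions of the form $e^{\lambda t}$ times a vector polynomial form a space of dimension $k$.

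**Lemma 1.** *Let $M(\delta)$ and $Q(\delta)\ne0$ be polynomial matrices such that $Q(\delta)z$ vanishes for large $t$ along every solution of $\dot z=M(\delta)z$. Among the rows of $Q,QM,QM^2,\dots$, select a basis of their span over $\mathbb R(\delta)$, and stack it into a $\rho\times r$ matrix $\Omega$. For every polynomial $r\times\rho$ matrix $V$, either $\det(\Omega V)=0$ or $\deg\det(\Omega V)\ge\rho$.*

**Proof.** Choose a unimodular $U(\delta)$ with $\Omega U=[\Omega_o\ \ 0]$ and $\det\Omega_o\neq0$. Since $\det\Omega_o$ divides $\det(\Omega V)$, it suffices to show $\deg\det\Omega_o\ge\rho$.

The last $r-\rho$ columns of $U$ span $\ker\Omega$, which is $M$-invariant and annihilated by $Q$. Hence

$$U^{-1}MU=\begin{bmatrix}M_o&0\\ *&*\end{bmatrix},\qquad QU=[Q_o\ \ 0],$$

and each row of $\Omega_o$ is a row of some $Q_oM_o^k$.

Let $\mathcal Z$ be the space of complex exponential-polynomial solutions of $\dot\zeta=M_o(\delta)\zeta$ on $\mathbb R$. Given $\zeta\in\mathcal Z$, solve the second block equation forward in time and apply $U(\delta)$. The result solves $\dot z=M(\delta)z$ for large $t$. Thus $Q_o(\delta)\zeta$ vanishes for large $t$, and by analyticity for all $t$. Repeated differentiation gives $\Omega_o(\delta)\zeta=0$.

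The sequence $a_j=\zeta(-jh)$, $j\ge0$, therefore solves $\Omega_o(\sigma)a=0$, where $(\sigma a)_j=a_{j+1}$. By the Smith form, the solution space of this recurrence has dimension $\deg\det\Omega_o$. The sequence determines $\zeta$, because it determines every derivative $\zeta^{(k)}(0)=(M_o(\delta)^k\zeta)(0)$. Consequently,

$$\dim\mathcal Z\le\deg\det\Omega_o .$$

By Levinger's theorem, $\dim\mathcal Z$ is the number of zeros, with multiplicity, of $\Delta(s)=\det(sI-M_o(e^{-hs}))$. This number is finite, so Hadamard's factorization gives $\Delta(s)=f(s)e^{\gamma s}$ with $f$ a polynomial. Since $\Delta(s)/s^\rho\to1$ as $s\to+\infty$, the degree of $f$ is $\rho$. Hence $\dim\mathcal Z=\rho$. ∎

**Lemma 2.** *Under the hypotheses of Theorem 1, there are a $\nu\times r$ matrix $Q(\delta)$ of degree at most one, satisfying the hypothesis of Lemma 1, and a polynomial matrix $Y(\delta)$ such that*

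$$QY=I_\nu,\qquad \deg(QM^kY)\le k\quad(k\ge0).$$

*If $M_1=0$ and $N_1=0$, then also $\deg(QM^kY)\le1$.*

**Proof.** Apply inputs proportional to $e^{st}$, with $s$ real and large, and choose the initial data so that $x$, $g$ and $z$ are also proportional to $e^{st}$. Exactness gives

$$\big[P(sI-M)^{-1}N+R\big]G_g(s)=G_x(s) \tag{3}$$

at $\delta=e^{-hs}$, where $G_g$ and $G_x$ are the transfer matrices from $(u,w)$ to $g$ and $x$. As $e^{-hs}$ is transcendental over $\mathbb R(s)$, (3) holds with $\delta$ an indeterminate.

The space $\mathcal K=\{x:Cx\in\operatorname{im}F\}$ has dimension $\nu$. Take $x_0\in\mathcal K$, and $w_0$ with $Cx_0+Fw_0=0$. By controllability, $x_0=\sum_{i=0}^{n-1}A^i[B\ \ E]c_i$ for some vectors $c_i$. Multiply (3) by the formal input

$$\sum_i c_is^i+s^{-1}\operatorname{col}(0,w_0)$$

and expand at $s=\infty$. Let $x_k$, $g_k$ and $z_k$ be the coefficients of $s^{-k-1}$ in the resulting $x$, $g$ and $z=(sI-M)^{-1}Ng$.

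The $x_k$ and $g_k$ are constant, and the $z_k$ are polynomial in $\delta$. By the choice of input, the coefficient $x_0$ is the given vector and $g_0=0$. From $z_{k+1}=Mz_k+Ng_k$ and $x_k=Pz_k+Rg_k$ we obtain

$$Pz_0=x_0,\qquad PM^kz_0=x_k-Rg_k-\sum_{j=1}^{k-1}PM^{k-1-j}Ng_j\quad(k\ge1).$$

The last expression has degree at most $k$, and at most one if $M$ and $N$ are constant.

Let $x_0$ run through the columns of a basis matrix $K$ of $\mathcal K$. Collect the corresponding vectors $z_0$ into $Y$, and put $Q=(K^TK)^{-1}K^TP$. Exactness along the zero trajectory of (1) gives the hypothesis of Lemma 1. ∎

**Proof of Theorem 1.** Build $\Omega$ by scanning the rows of $Q,QM,\dots$ and keeping each row that is independent of those already kept. Say that a row of $QM^k$ has level $k$.

All $\nu$ rows of level zero are kept, because $QY=I$. Let $q\le r-\nu$ further rows be kept. If a level contributes no row, then neither does any later level. The $i$-th further row therefore has level at most $i$.

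The matrix $\Omega Y$ has rank $\nu$. We can thus append $q$ standard unit vectors to $Y$ to obtain $V$ with $\det(\Omega V)\ne0$. In a row of $\Omega V$ of level $k$, the first $\nu$ entries have degree at most $k$, and the other $q$ have degree at most $k+1$. Lemma 1 gives

$$\nu+q\le\deg\det(\Omega V)\le(1+2+\dots+q)+q. \tag{4}$$

Hence $q\ge q(\nu)$.

If $M_1=0$ and $N_1=0$, every positive level may be replaced by one in this count. Then $\nu+q\le2q$, so $r\ge2\nu$. ∎

**Remark 1.** Theorem 1 assumes neither stability nor a Sylvester equation. Its second part shows that, for controllable plants, the observer of Lv, Li and Duan (2022) is optimal among those whose dynamics contain no delay.

**Remark 2.** If the delays $h,2h,\dots,dh$ are allowed in (2), the same proof gives (4) with its right side multiplied by $d$. Then $r-\nu\ge\sqrt{2\nu/d}-3/2$.

## 3 Appointed-time Observers with Delayed Feedback

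### 3.1 Model Reconfiguration

We use the existence conditions of Lv, Li and Duan (2022). Controllability is not needed for the constructions.

**Assumption 1.** For all $s\in\mathbb C$,

$$\operatorname{rank}\begin{bmatrix}0&F\\F&CE\end{bmatrix}=\operatorname{rank}F+\operatorname{rank}\begin{bmatrix}E\\F\end{bmatrix},\qquad \operatorname{rank}\begin{bmatrix}A-sI&E\\C&F\end{bmatrix}=n+\operatorname{rank}\begin{bmatrix}E\\F\end{bmatrix}.$$

Sections 3.1 and 3.4 of that paper, following Hou and Müller (1994), then provide a matrix $G$ and an observable pair $(A_0,C_0)$, with $C_0$ of full row rank $n-\nu$. Each of $G\dot x-A_0Gx$, $C_0Gx$ and $x-Gx$ is a constant matrix times $g$.

Split $Gx$ into $\eta=C_0Gx$ and complementary coordinates $\xi\in\mathbb R^\nu$. For suitable constant matrices,

$$\dot\xi=A_r\xi+J_1g,\qquad\dot\eta=C_r\xi+J_2g,\qquad\eta=J_3g,\qquad x=Z\xi+J_4g. \tag{5}$$

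The pair $(A_r,C_r)$ is observable by the Hautus test. Let $\kappa_1,\dots,\kappa_m$ be its positive observability indices. Their sum is $\nu$, and the largest, $\kappa$, is its observability index.

If there is no unknown input, $\kappa=1$ means $\operatorname{rank}\operatorname{col}(C,CA)=n$. This holds for second-order mechanical systems whose output is the position vector.

A *core* of order $r$ and horizon $k$ consists of real matrices $M(\delta)=M_0+M_1\delta$, $Q(\delta)=Q_0+Q_1\delta$ and $T\in\mathbb R^{r\times\nu}$ such that:

- **(C1)** $M_1T=0$, $Q_1T=0$ and $Q_0T=I_\nu$.
- **(C2)** The columns of $T$ form consecutive $M_0$-chains of lengths $\kappa_1,\dots,\kappa_m$.
- **(C3)** Every solution of $\dot e=M(\delta)e$ on $t\ge0$ satisfies $Q(\delta)e=0$ for $t\ge kh$.

**Lemma 3.** *Under Assumption 1, a core of order $r$ and horizon $k$ yields a stable observer (2) of order $r$ with appointed time $(k+1)h$.*

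**Proof.** Take $a>\|M_0\|+\|M_1\|$ and put

$$M^a=M_0-aI+e^{-ah}M_1\delta,\qquad Q^a=Q_0+e^{-ah}Q_1\delta .$$

The solutions for $M^a$ are those for $M$ multiplied by $e^{-at}$. Hence $\dot e=M^ae$ is exponentially stable, and (C3) holds for $(M^a,Q^a)$.

The pair $(A_r+aI,C_r)$ has the same indices as $(A_r,C_r)$. By the canonical form of Brunovský (1970), we may choose the coordinates $\xi$ so that the unit vectors fall into consecutive groups of lengths $\kappa_i$ with two properties. Those that are not last in their group span $\ker C_r$, and $A_r+aI$ maps each of them to the next one.

By (C2), $(M_0-aI)T-TA_r$ vanishes on $\ker C_r$. It therefore equals $T'C_r$ for some $T'$. With $\hat z=z-T'J_3g$, define

$$\dot z=M^a(\delta)\hat z+(TJ_1+T'J_2)g,\qquad \hat x=ZQ^a(\delta)\hat z+J_4g. \tag{6}$$

This has the form (2). By (5) and (C1), the error $e=z-T'\eta-T\xi$ satisfies $\dot e=M^ae$ and $\hat x-x=ZQ^ae$ for $t\ge h$. Now apply (C3). ∎

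### 3.2 Observer Design for a Small Observability Index

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\mu_1>\dots>\mu_L\ge\kappa$ be integers with sum $\nu$. For every $\tau>0$ there is a stable observer (2) of order $\nu+\mu_1$, with $h=\tau/(L+1)$ and appointed time $\tau$.*

The design rests on the following lemma. The use of a commutator as the delayed gain goes back to Popov (1972).

**Lemma 4.** *Let $X$ be a linear map on $\mathbb R^r$, and let $W=e^{-hX}$. Let $S,S'$ be linear maps of $\mathbb R^r$ into a subspace $\mathcal B$, with $S^L=0$ and*

$$SX=XS,\qquad S'=S,\qquad S'W=I\qquad\text{on }\mathcal B. \tag{7}$$

*Put $M=X+\delta(XS-SX)$ and $Q=S'W+\delta(S-S')$. Then $M_1=Q_1=0$ and $Q_0=I$ on $\mathcal B$, and (C3) holds with $k=L$.*

**Proof.** The first assertion is (7). Since $\operatorname{im}S\subset\mathcal B$, it implies

$$M(\delta)(I-\delta S)=(I-\delta S)X,\qquad Q(\delta)(I-\delta S)=S'(W-\delta I).$$

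For a solution $e$, let $v=\sum_{j=0}^{L-1}S^j\delta^je$. Then $\dot v=Xv$ for $t\ge(L-1)h$, so $v(t-h)=Wv(t)$ for $t\ge Lh$. For these $t$ we have $Q(\delta)e=S'(Wv-\delta v)=0$. ∎

**Proof of Theorem 2.** Put $r=\nu+\mu_1$ and identify $\mathbb R^r$ with the real power series in $s$ modulo $s^r$. Let $X$ be multiplication by $s$, so that $W$ is multiplication by $e^{-hs}$. Define

$$b_{ij}=s^ie^{-(j-1)hs}\qquad(i\ge0,\ j\ge1).$$

*Step 1: independence.* If nonnegative integers $d_j$ have sum at most $r$, then the $b_{ij}$ with $i<d_j$ are independent. Indeed, a combination of these functions solves a linear differential equation with constant coefficients of order $\sum d_j$. If it vanishes to order $r$ at zero, it vanishes identically, and its coefficients are zero. This is the classical normality of Hermite–Padé approximation to exponentials.

*Step 2: the maps $S$ and $S'$.* Let

$$\mathcal B=\operatorname{span}\{b_{ij}:j\le L,\ i<\mu_j\},$$

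which has dimension $\nu$. Consider the shift rule $b_{i1}\mapsto0$, and $b_{ij}\mapsto b_{i,j-1}$ for $j\ge2$.

The $b_{ij}$ with $j\le L$ and $i\le\mu_j$ are independent, since $L\le\mu_1$. Define $S$ by the shift rule on their span, and by zero on a complement. As $\mu_j<\mu_{j-1}$, the image of $S$ lies in $\mathcal B$. Also $S^L=0$, and $SX=XS$ on $\mathcal B$.

Next take $d_1=\mu_1$ and $d_j=\mu_{j-1}$ for $2\le j\le L+1$. These numbers sum to $r$. The corresponding $b_{ij}$ thus form a basis of $\mathbb R^r$, which contains the generators of $\mathcal B$ and $W\mathcal B$. Define $S'$ by the shift rule on this basis. Then $S'$ maps into $\mathcal B$, and (7) holds.

*Step 3: the chains.* List the basis of $\mathcal B$ by increasing $j$, and for fixed $j$ by increasing $i$. Call the vectors with the same $j$ a column. Cut the list into consecutive pieces of lengths $\kappa_1,\dots,\kappa_m$.

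A piece inside one column is an $X$-chain, and we keep it. Any other piece has length $k\le\kappa\le\mu_L$. It therefore consists of the last $k-c$ vectors of a column $j$ and the first $c$ vectors of column $j+1$. Replace it by the $X$-chain

$$b_{\mu_j-k+i,\,j}+b_{i,\,j+1}\in\mathcal B,\qquad i=0,\dots,k-1 .$$

Exactly one term of each sum belongs to the piece: the second if $i<c$, and the first otherwise. Each vector of the piece occurs once.

The new vectors are thus the images of the old ones under $I+H$. Here $H$ sends each vector of a replaced piece to the other term of its sum, and sends the remaining basis vectors to zero. A nonzero step of $H$ crosses a boundary between two columns and lands outside the only piece that crosses this boundary. The next step cannot cross back. Hence $H$ is nilpotent, and the new vectors form a basis of $\mathcal B$.

Take these vectors as the columns of $T$. Take $M$ and $Q$ from Lemma 4, expressing the values of $Q$ in this basis. The result is a core of horizon $L$, and Lemma 3 applies. ∎

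### 3.3 Observer Design for an Arbitrary Observability Index

For a single-output plant $\kappa=\nu$, and Theorem 2 gives only order $2\nu$. The next design removes the dependence on $\kappa$.

**Theorem 3.** *Suppose that Assumption 1 holds. For every $\tau>0$ there is a stable observer (2) with appointed time $\tau$ and order at most $\nu+\sqrt{28\nu+21}$.*

**Proof.** Fix an integer $\ell\ge1$, and put $p=\lceil\nu/\ell\rceil$, $\nu'=p\ell$ and $h=\tau/(4\ell+1)$. We construct a core of order $\nu'+p+6\ell$ and horizon $4\ell$.

*Step 1: a building block.* Let $(\Theta f)(t)=\int_{t-h}^tf$. A *block* with input $f$ has one state $\varphi$, with $\dot\varphi=f$, and output $\varphi-\delta\varphi$. After time $h$ this output equals $\Theta f$, whatever the initial history. Blocks can be cascaded without introducing any delay other than $h$.

We have $\Theta e^{\lambda t}=\theta(\lambda)e^{\lambda t}$, where $\theta(s)=\int_0^he^{-st}dt$. For $c>0$, the equation $\theta(s)=c$ has exactly one real solution. It has infinitely many complex ones. Otherwise Hadamard's factorization would make $1-cs-e^{-hs}$ a polynomial times a single exponential, which it is not.

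For $j=1,\dots,\ell+1$ we can therefore choose a set $\Gamma_j$ of $p$ solutions of $\theta(s)=j$ that is closed under conjugation. These sets are disjoint.

*Step 2: a polynomial identity.* Define the real polynomials

$$\chi_j(s)=\prod_{\lambda\in\Gamma_j}(s-\lambda),\qquad\chi=\prod_{j=1}^{\ell+1}\chi_j,\qquad\omega(\vartheta)=\prod_{j=1}^{\ell+1}(\vartheta-j).$$

Let $\Phi(s,\vartheta)$ and $\Psi(s,\vartheta)$ be the interpolants of degree at most $\ell$ in $\vartheta$ with $\Phi(s,j)=\chi_j(s)$ and $\Psi(s,j)=\chi(s)/\chi_j(s)$. They have the form

$$\Phi=s^p+\sum_{i<p}\phi_i(\vartheta)s^i,\qquad\Psi=s^{\nu'}+\sum_{i<\nu'}\psi_i(\vartheta)s^i .$$

The difference $\chi-\Psi\Phi$ is divisible by $\omega$ and has degree at most $2\ell$ in $\vartheta$. Its coefficient of $s^{\nu'+p}$ is zero. So is its coefficient of $s^{\nu'+p-1}$, which is a multiple of $\omega$ of degree at most $\ell$. Since $p\le\nu'$, we can write

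$$\chi=\Psi\Phi+\sum_{i<\nu'}s^i\big[\alpha_i(\vartheta)+\beta_i(\vartheta)s^{p-1}\big], \tag{8}$$

where the $\alpha_i$ and $\beta_i$ are real multiples of $\omega$ of degree at most $2\ell$.

*Step 3: the core.* Take states $\varepsilon_0,\dots,\varepsilon_{p-1}$ and $v_0,\dots,v_{\nu'-1}$. Write $\bar v=v_{\nu'-1}$ and $v_{-1}=0$, and impose

$$\dot\varepsilon_i=\varepsilon_{i+1}\quad(i<p-1),\qquad\dot\varepsilon_{p-1}=\bar v-\sum_{i<p}\phi_i(\Theta)\varepsilon_i, \tag{9}$$

$$\dot v_i=v_{i-1}-\psi_i(\Theta)\bar v-\alpha_i(\Theta)\varepsilon_0-\beta_i(\Theta)\varepsilon_{p-1}. \tag{10}$$

Realize the sum in (9) with $\ell$ blocks by Horner's rule. Realize all the equations (10) with three shared cascades, of lengths $\ell$, $2\ell$ and $2\ell$, driven by $\bar v$, $\varepsilon_0$ and $\varepsilon_{p-1}$.

This gives a single-delay equation $\dot e=M(\delta)e$ of order $\nu'+p+6\ell$, in which only block states are delayed. For any initial history, (9) holds for $t>\ell h$ and (10) holds for $t>2\ell h$.

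Let $T$ consist of the unit vectors of $v_0,\dots,v_{\nu-1}$, and let $Q=T^T$. Then (C1) holds. The columns of $T$ form one $M_0$-chain, and cutting it gives (C2).

*Step 4: finite-time convergence.* Apply $\partial^i$ to the $i$-th equation (10), in the sense of distributions, and sum over $i$. By (9), $\varepsilon_{p-1}=\partial^{p-1}\varepsilon_0$ for $t>0$ and $\bar v=\Phi(\partial,\Theta)\varepsilon_0$ for $t>\ell h$. Since $\Theta$ commutes with $\partial$, identity (8) yields

$$\chi(\partial)\varepsilon_0=0\qquad(t>2\ell h).$$

On this interval $\varepsilon_0$ is a combination of the functions $e^{\lambda t}$ with $\lambda\in\bigcup_j\Gamma_j$. For each such $\lambda$, both $\Phi(\lambda,\theta(\lambda))$ and $\omega(\theta(\lambda))$ vanish.

Therefore $\bar v=0$ for $t>3\ell h$, and (10) reduces to $\dot v_i=v_{i-1}$ for $t>4\ell h$. Differentiating $\bar v=0$ shows that all the $v_i$ vanish there, and by continuity at $t=4\ell h$. This proves (C3), so Lemma 3 applies.

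*Step 5: the order.* Since $p\ell\le\nu-1+\ell$, the order is at most $\nu+7\ell+(\nu-1)/\ell$. Choose $\ell$ with $7\ell(\ell-1)\le\nu-1\le7\ell(\ell+1)$. Then $|7\ell-(\nu-1)/\ell|\le7$, and

$$\big(7\ell+(\nu-1)/\ell\big)^2\le28(\nu-1)+49=28\nu+21 .\qquad∎$$

**Remark 3.** The saving does not come from storing more signals. By (C1), $\operatorname{col}(M_1,Q_1)$ has rank at most $r-\nu$. Observer (6) therefore needs at most $r-\nu$ scalar delay lines, each of length $h<\tau$.

### 3.4 The Gap Between the Bounds

Let $r_*$ be the least order of an observer (2) with a given appointed time $\tau>0$, the delay $h$ being free.

**Corollary 1.** *Suppose that Assumption 1 holds and $(A,[B\ \ E])$ is controllable. Then*

$$q(\nu)\le r_*-\nu\le\min\{\nu,\sqrt{28\nu+21}\}.$$

*Moreover:*

1. *If $\kappa=1$, then $r_*=\nu+q(\nu)$.*
2. *If $\kappa+3/2\le(8\nu)^{1/4}$, then $r_*\le\nu+q(\nu)+1$.*
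3. *If $\nu\to\infty$ and $\kappa=o(\sqrt\nu)$, then $r_*=\nu+(1+o(1))\sqrt{2\nu}$.*

**Proof.** The displayed bounds follow from Theorem 1, Theorem 2 with $L=1$, and Theorem 3.

For item 1, put $q=q(\nu)$. The number $q(q+1)/2-\nu$ is smaller than $q$. If it is positive, delete it from the list $q,q-1,\dots,1$. The resulting list has sum $\nu$, and Theorem 2 applies.

For items 2 and 3, put $b=\sqrt{2\nu}$ and $L=\lfloor b-\kappa+1/2\rfloor$. The hypothesis of item 2 gives $2L>(\kappa+1/2)^2$, and that of item 3 gives $L\sim b$. We may thus assume $L\ge1$.

Since $L\kappa+L(L-1)/2\le\nu$, we can start from the parts $L-1,\dots,1,0$ and distribute the remainder of $\nu$ as evenly as possible, largest parts first. This gives distinct parts, each at least $\kappa$, with

$$\mu_1=\Big\lceil\frac\nu L+\frac{L-1}2\Big\rceil=\Big\lceil b-\frac12+\frac{(b-L)^2}{2L}\Big\rceil .$$

Both items now follow from $0<b-L<\kappa+1/2$ and $q(\nu)\ge\lceil b-1/2\rceil$. ∎

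**Remark 4.** Under Assumption 1, the order $2\nu$ can be lowered whenever $\nu\ge29$. For controllable plants with $\kappa=1$, it can be lowered exactly when $\nu\ge3$. For such a plant with $\nu=100$, the minimal order is $114$.

## 4 Applications

### 4.1 Pointwise Degenerate Equations

A row vector $c$ is a *degenerate direction* of $\dot z=M_0z+M_1z(t-h)$ if $cz(t)=0$ for every solution and all $t$ beyond some fixed time. The case $\nu=1$ of the next result is classical (Popov, 1972). To our knowledge, the general case is new.

**Theorem 4.** *For all $h>0$ and $\nu\ge1$, the least dimension of such an equation with $\nu$ independent degenerate directions is $\nu+q(\nu)+1$.*

**Proof.** Stack the directions into a constant matrix $Q$, and form $\Omega$ with $\nu+q$ rows as in the proof of Theorem 1. A row of level $k$ now has degree at most $k$. Lemma 1, applied to a nonzero maximal minor, gives $\nu+q\le q(q+1)/2$. Hence $q\ge q(\nu)+1$.

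Conversely, take the partition used for item 1 of Corollary 1, and repeat Step 2 of the proof of Theorem 2 with $r=\nu+\mu_1+1$ and $d_1=\mu_1+1$. The basis defining $S'$ now contains every $b_{ij}$ with $j\le L$ and $i\le\mu_j$. We may therefore take $S=S'$, and then $S^{L+1}=0$. Lemma 4 gives a constant matrix $Q=SW$ of rank $\nu$ whose rows are degenerate directions. ∎

### 4.2 Attack-free Consensus Protocols

In the protocol of Lv, Li and Duan (2022), each agent estimates its consensus error from relative outputs, treating the relative input as unknown. The control is zero before $\tau$, and afterwards it uses the observer only through the estimate.

If this estimation problem satisfies Assumption 1, the observers of Section 3 can be substituted without changing any agent trajectory. The observer order per agent becomes at most $\min\{2\nu,\ \nu+\sqrt{28\nu+21}\}$.

### 4.3 An Explicit Observer

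**Example 1.** Consider $\ddot y=u$ with $y\in\mathbb R^3$. Here $\xi=\dot y$, $\nu=3$ and $\kappa=1$. Take $(\mu_1,\mu_2)=(2,1)$ and $h=1$. In the basis $(1,s,e^{-s},s^2,se^{-s})$, Theorem 2 gives $T=\operatorname{col}(I_3,0)$ and

$$M(\delta)=\begin{bmatrix}0&0&0&24+24\delta&12+12\delta\\1&0&0&-18+6\delta&-6+6\delta\\0&0&0&-24&-12\\0&1&0&6&1+\delta\\0&0&1&-6&-6\end{bmatrix},$$

$$Q(\delta)=\begin{bmatrix}1&0&0&-4-8\delta&0\\0&1&0&-2-4\delta&-4\\0&0&1&(1-\delta)/2&-3\end{bmatrix}.$$

Since $\det(sI-M(\delta))=s^5$, any $a>0$ gives stability. With $\hat z=z-(M_0-aI)Ty$, the observer

$$\dot z=M^a(\delta)\hat z+Tu$$

satisfies $Q^a(\delta)\hat z=\dot y$ for all $t\ge3$. Its order is five, while the pairwise design has order six. Theorem 1 rules out order four or less.

## 5 Conclusion

For controllable plants satisfying Assumption 1, the minimal order of a linear time-invariant single-delay appointed-time observer is $\nu+\Theta(\sqrt\nu)$. It equals $\nu+q(\nu)$ when the reduced model has observability index one. The order $2\nu$ is the price of keeping the delay out of the observer dynamics.

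When the observability index is large, as for single-output plants, our bounds on the coefficient of $\sqrt\nu$ are $\sqrt2$ and $\sqrt{28}$, and the exact order remains open. Sensitivity to noise and to errors in the delay has not been analyzed here.
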